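\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Auction}{\textsc{Auction}}
\newcommand{\Prefix}{\textsc{PrefixAuction}}

\title{Online Submodular Ranking with the Optimal Ratio\\ for Every Family of Position Discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How good a ranking can an efficient algorithm learn when items are redundant and users lose attention as they read? How does the answer depend on the way attention is lost? The standard guarantee is $1-1/e$, but the examples that make it tight have users who stop reading abruptly. We determine the optimal ratio for \emph{every} family of position discounts, allowing each user her own discount and her own monotone submodular utility. One online algorithm, in which positions bid for credit, comes arbitrarily close to this ratio for every family, even with bandit feedback. No algorithm that makes polynomially many queries does better. The optimal ratio is $0.6438\ldots$ for users who abandon the list at constant individual rates, $e^{-1/e}$ for power laws with individual exponents, $(1-a)^{1-a}$ for the discount $k^{-a}$ with $0<a<1$, and $1$ for the reciprocal and logarithmic discounts. We also characterize the random delays, relative to the best ranking, within which an efficient algorithm can deliver utility.
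\end{abstract}

\section{Introduction}

Suppose a search engine must repeatedly order a collection of ads or documents. An item is worth less to a user who has already seen similar items, and it is worth less when it appears far down the list. The usual model describes the first effect by a monotone submodular function and the second by a \emph{discount} $w(k)$, such as the probability that the user reaches position $k$.

Golovin, Krause and Streeter \cite{GKS} treat this as a problem of assigning items to positions. They give an online algorithm whose performance ratio tends to $1-1/e$, which is optimal for general assignments. It remains optimal for rankings if users may read exactly $m$ positions and then stop, because ranking then includes maximization under a cardinality constraint \cite{ANSS}.

However, neither experiment in \cite{GKS} has such users. Their blog readers discount geometrically, and each of their simulated ad viewers leaves with a constant probability per position. Other common discounts are logarithmic \cite{Clarke}, reciprocal \cite{Chapelle}, or general powers of the position \cite{JSS}. Under all of these, an item shown somewhat too late retains part of its value. We ask how much an efficient algorithm can gain from this, and we answer the question for every family $\W$ of discounts. The answer is a number $\alpha(\W)$, defined by a concave program that involves only the discounts. Table~\ref{tab} gives examples.

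\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Discounts that users may have & Optimal ratio $\alpha(\W)$\\
\hline
all nonincreasing discounts & $1-1/e=0.6321\ldots$ (known)\\
$\gamma^{k-1}$, with $\gamma\in[0,1]$ depending on the user & $0.6438\ldots$\\
$k^{-a}$, with $a\ge0$ depending on the user & $e^{-1/e}=0.6922\ldots$\\
$k^{-a}$, for one fixed $a\in(0,1)$ & $(1-a)^{1-a}$\\
$k^{-a}$, for one fixed $a\ge1$ & $1$\\
$1/\log_2(1+k)$ & $1$\\
\hline
\end{tabular}
\caption{Each ratio can be approached online in polynomial time, and none can be exceeded offline with polynomially many queries.}\label{tab}
\end{table}

To our knowledge, the best earlier guarantee for general submodular utilities was $1-1/e$ in every row. For the last row, an offline approximation scheme was known for explicitly given coverage utilities \cite{BJKN}.

We contribute:
\begin{enumerate}
\item[\emph{i)}] an online assignment algorithm, \Auction, which evaluates only feasible assignments but competes with mixtures of possibly infeasible ones;
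\item[\emph{ii)}] a proof that, combined with enumeration of the first few positions, it attains $\alpha(\W)-\varepsilon$ for every $\W$, without being told any user's discount;
\item[\emph{iii)}] a matching unconditional lower bound for every $\W$; and
\item[\emph{iv)}] an exact description of the achievable delays, which yields Table~\ref{tab} and matching NP-hardness results.
\end{enumerate}

In \S\ref{sec:problem} we define the problem and state the main theorem. We present \Auction{} in \S\ref{sec:auction}, apply it to rankings in \S\ref{sec:upper}, and prove the lower bound in \S\ref{sec:lower}. We evaluate the threshold in \S\ref{sec:eval}, discuss earlier work in \S\ref{sec:related}, and close in \S\ref{sec:concl}.

\section{The ranking problem}\label{sec:problem}

There are $n\ge2$ items, and positions $1,2,\dots$. A \emph{ranking} is a finite set of (item, position) pairs with at most one pair per position. As in \cite{GKS}, positions may be empty and items may be repeated. For any finite set $Z$ of pairs, $Z^{[k]}$ denotes the set of items that occur in $Z$ at positions up to $k$. We write $f(e\mid S)=f(S\cup\{e\})-f(S)$.

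\paragraph{The Offline Problem.}
A \emph{discount} is a nonincreasing sequence $w(1)\ge w(2)\ge\dots\ge0$, with limit $w(\infty)$. A \emph{user} is a pair $(w,g)$, where $g$ is a monotone submodular function on sets of items and $g(\emptyset)=0$. Her reward is
\begin{equation}\label{eq:reward}
\begin{split}
f_{w,g}(Z)&=\sum_{k\ge1}w(k)\bigl(g(Z^{[k]})-g(Z^{[k-1]})\bigr)\\
&=\sum_{k\ge1}\bigl(w(k)-w(k+1)\bigr)g(Z^{[k]})+w(\infty)\,g(Z^{[\infty]}).
\end{split}
\end{equation}
Given a nonempty family $\W$ of discounts, a \emph{$\W$-reward} is a finite sum of functions $f_{w,g}$ with $w\in\W$. We have oracle access to a $\W$-reward and seek a ranking of maximum value. The second line of \eqref{eq:reward} shows that rewards are monotone submodular in $Z$. It also shows that some optimal ranking is a permutation of the items.

\paragraph{The Online Problem.}
An adversary fixes $\W$-rewards $f_1,\dots,f_T$ whose values on rankings lie in $[0,1]$. In round $t$ we display a ranking $S_t$ and earn $f_t(S_t)$. With \emph{full information} we may then evaluate $f_t$ on other rankings. With \emph{bandit feedback} we see only a number in $[0,1]$ with mean $f_t(S_t)$. The \emph{$\alpha$-regret} is $\alpha\,\OPT-\E\sum_tf_t(S_t)$, where $\OPT=\max_S\sum_tf_t(S)$.

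\paragraph{Subsumed Models.}
The blog objective of \cite{GKS} is \eqref{eq:reward} with a geometric discount. Their Markovian ad viewer has
\[
g(X)=1-\prod_{e\in X}\bigl(1-p_{\rm click}(e)\bigr),\qquad w(k)=\prod_{j<k}\bigl(1-p_{\rm abandon}(j)\bigr),
\]
where copies of an ad that can attract clicks independently count as different items. Taking all discounts of the form $\mathbf 1[k\le m]$ gives sequential submodular maximization \cite{ANSS}.

\paragraph{The Threshold.}
Imagine that the number of items at position $k$ that satisfy some need is Poisson with mean $u_k$, independently over $k$. Put $U_k=u_1+\dots+u_k$. The expected discount at the first position that satisfies the need is
\begin{equation}\label{eq:V}
V_w(u)=\sum_{k\ge1}\bigl(w(k)-w(k+1)\bigr)\bigl(1-e^{-U_k}\bigr)+w(\infty)
=\int_0^\infty e^{-\lambda}\,w\bigl(k_u(\lambda)\bigr)\,d\lambda .
\end{equation}
Here $k_u(\lambda)=\min\{k:U_k>\lambda\}$, with $\min\emptyset=\infty$. The function $V_w$ is concave, and $k_u$ equals $k$ on an interval of length $u_k$.

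A \emph{schedule} is an array $\kappa(k,s)\ge0$, indexed by positive integers, with $\sum_s\kappa(k,s)\le1$ for all $k$. Informally, $\kappa(k,s)$ is the share of position $k$ spent on imitating position $s$ of the optimum. Write $\kappa_s=\kappa(\cdot,s)$. We define $\alpha(\W)$ as the supremum of all $\theta\in[0,1]$ for which some schedule $\kappa$ and some integer $h_0$ satisfy
\begin{equation}\label{eq:alpha}
V_w(\kappa_s)\ge\theta\,w(s)\qquad\text{for all }w\in\W\text{ and all }s>h_0 .
\end{equation}
The identity schedule shows that $\alpha(\W)\ge1-1/e$.

\begin{theorem}\label{thm:main}
Fix any family $\W$ and any $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For every large enough constant $h$, the algorithm \Prefix$(h,\lceil6/\varepsilon\rceil)$ of \S\ref{sec:upper} takes $n^{O(h)}$ steps per round. Its $(\alpha(\W)-\varepsilon)$-regret is $O(\sqrt{nT\log n})$ with full information and $n^{O(h)}T^{2/3}$ with bandit feedback. It also gives a polynomial-time offline algorithm with expected ratio $\alpha(\W)-\varepsilon$.
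\item[(b)] No randomized offline algorithm has expected ratio $\alpha(\W)+\varepsilon$ with $\mathrm{poly}(n)$ evaluations, even if it may evaluate arbitrary finite sets of pairs. No online algorithm with $\mathrm{poly}(n,T)$ evaluations has $(\alpha(\W)+\varepsilon)$-regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$.
\end{enumerate}
\end{theorem}

Constant factors in (a) depend on $h$ and $\varepsilon$. The family $\W$ affects only how large $h$ must be. In particular, the algorithm never computes a schedule.

\section{An algorithm for online learning of assignments}\label{sec:auction}

This section concerns general assignments. Position $k\in[K]$ has a set $P_k$ of elements, and these sets are disjoint. A set is \emph{feasible} if it has at most one element of each $P_k$. The functions $f_t$ are nonnegative, monotone and submodular on $\bigcup_kP_k$, and are at most $1$ on feasible sets.

The algorithm of \cite{GKS} gives each position a random color, which determines the order in which positions are credited with marginal value. We instead let each position choose its place in this order, at a price. A position that asks for the share $c/C$ is credited before all positions that ask for more, and it keeps only that share of its marginal value.

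\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm} \Auction{} (full information)\\[2pt]
\textbf{Input:} an integer $C$ and sets $P_1,\dots,P_K$.\\
Each position $k$ runs exponential weights on the action set $P_k\times[C]$. In round $t$:
\begin{enumerate}\itemsep0pt
\item Each position $k$ independently draws an action $(e_k,c_k)$. Play $S_t=\{e_1,\dots,e_K\}$.
\item Let $B_{k,c}=\{e_j: j\ne k,\ (c_j,j)\text{ lexicographically precedes }(c,k)\}$.
\item Give action $(e,c)$ of position $k$ the reward $r_k(e,c)=\frac cC\,f_t(e\mid B_{k,c})$.
\end{enumerate}}}
\end{center}

Every set that the algorithm evaluates is feasible. Its benchmark is more permissive. A \emph{layering} is a sequence of random sets $Z_0=\emptyset,Z_1,\dots,Z_{C-1}$, not necessarily feasible, such that
\begin{equation}\label{eq:layer}
\sum_{c=1}^{C-1}\frac{\E|Z_c\cap P_k|}{c}\le1\qquad\text{for every }k .
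\end{equation}

\begin{theorem}\label{thm:auction}
Let $N=C\max_k|P_k|\ge2$ and $T\ge K\ln N$. For every layering, \Auction{} satisfies
\[
\E\sum_{t=1}^Tf_t(S_t)\ \ge\ \frac1C\sum_{c=0}^{C-1}\E\sum_{t=1}^Tf_t(Z_c)-2\sqrt{KT\ln N}.
\]
\end{theorem}

For example, let $Z_c$ be an optimal assignment when $c>\lceil C/e\rceil$ and be empty otherwise. This gives the ratio $1-1/e-2/C$. Better ratios will come from using different sets in different layers.

The theorem rests on an inequality for a single round. Given a layering, put $\mu_k(e,c)=\Pr[e\in Z_c]/c$ for $e\in P_k$ and $1\le c<C$, and put $\mu_k(e,C)=0$.

\begin{lemma}\label{lem:round}
For any actions $(e_k,c_k)$ in a round with function $f$ and played set $S$,
\[
f(S)\ \ge\ \frac1C\sum_{c=0}^{C-1}\E f(Z_c)-\sum_{k=1}^K\bigl(\langle\mu_k,r_k\rangle-r_k(e_k,c_k)\bigr).
\]
\end{lemma}

\begin{proof}
Let $S_{\le c}=\{e_k:c_k\le c\}$ and $F_c=f(S_{\le c})$. The marginal values of the positions with $c_k=c$ add up to $F_c-F_{c-1}$. Hence
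\begin{equation}\label{eq:paid}
\sum_kr_k(e_k,c_k)=\sum_{c=1}^C\frac cC(F_c-F_{c-1})=f(S)-\frac1C\sum_{c=0}^{C-1}F_c .
\end{equation}
Since $B_{k,c}\subseteq S_{\le c}$, submodularity and monotonicity give
\[
\sum_k\langle\mu_k,r_k\rangle\ \ge\ \frac1C\sum_{c=1}^{C-1}\E\sum_{e\in Z_c}f(e\mid S_{\le c})\ \ge\ \frac1C\sum_{c=0}^{C-1}\bigl(\E f(Z_c)-F_c\bigr),
\]
where the term $c=0$ is zero. Subtract \eqref{eq:paid}.
\end{proof}

By \eqref{eq:layer}, each $\mu_k$ has total mass at most one, and rewards are nonnegative. Summed over rounds, the last term in the lemma is therefore at most the total regret of the $K$ learners. Appendix A bounds this regret and completes the proof of Theorem~\ref{thm:auction}.

\paragraph{Bandit feedback.}
Each reward is a known multiple of the difference between two feasible values. Occasional exploration therefore gives unbiased estimates of all rewards. The details are also in Appendix A.

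\section{Attaining the threshold}\label{sec:upper}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm} \Prefix$(h,q)$, for integers $h\ge0$ and $q\ge3$\\[2pt]
Set $C=q^2$ and $K=h+nq^2$. Let $P_k$ consist of all pairs (item, $k$).
\begin{enumerate}\itemsep0pt
\item For each list $\Pi$ of at most $h$ items, place $\Pi$ in the first $|\Pi|$ positions. Run a copy of \Auction{} on positions $|\Pi|+1,\dots,K$ with the functions $f_t(\Pi\cup\cdot)$.
\item In each round, use exponential weights over the copies to choose whose ranking to display.
\end{enumerate}}}
\end{center}

Fix a permutation $O=(o_1,\dots,o_n)$. For a user $(w,g)$ let $\Delta_s=g(o_s\mid\{o_1,\dots,o_{s-1}\})$, so that $f_{w,g}(O)=\sum_sw(s)\Delta_s$. Set $\Delta_s=0$ for $s>n$. Submodularity gives $g(X)\ge\sum_{o_s\in X}\Delta_s$ for every set $X$ of items. So if $Z$ contains a pair $(o_s,k_s)$ for every $s$ in an index set $I$, then \eqref{eq:reward} yields
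\begin{equation}\label{eq:linear}
f_{w,g}(Z)\ge\sum_{s\in I}w(k_s)\Delta_s .
\end{equation}
The next lemma turns a schedule into a layering.

\begin{lemma}\label{lem:convert}
Let $\kappa$ be a schedule, let $h'\le\min\{h,n\}$ and $h''\ge h'$, and let $\Pi=(o_1,\dots,o_{h'})$. There is a layering on positions $h'+1,\dots,K$ such that every user satisfies
\[
\frac1C\sum_{c=0}^{C-1}\E f_{w,g}(\Pi\cup Z_c)\ge\sum_{s\le h'}w(s)\Delta_s+\sum_{s>h''}\Bigl[\Bigl(1-\frac3q\Bigr)V_w(\kappa_s)-\sum_{k\le h'}\kappa(k,s)w(k)\Bigr]\Delta_s .
\]
\end{lemma}

\begin{proof}
For $\beta\in(0,1]$ let $p_s(\beta)=k_{\kappa_s}(\ln(1/\beta))$. Then
\[
V_w(\kappa_s)=\int_0^1w(p_s(\beta))\,d\beta,\qquad \int_0^1\mathbf 1[p_s(\beta)=k]\,\frac{d\beta}\beta=\kappa(k,s).
\]
Let $Z_c$ be empty for $c<q$. For $q\le c<C$, draw $\beta$ uniformly from $(c/C,(c+1)/C]$, and treat each $s$ with $h''<s\le n$ as follows.
\begin{itemize}\itemsep0pt
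\item If $p_s(\beta)\le h'$, omit $o_s$.
\item If $h'<p_s(\beta)\le K$, put $(o_s,p_s(\beta))$ in $Z_c$.
\item If $K<p_s(\beta)\le\infty$, put $o_s$ in $Z_c$ at a uniformly random position in $(h',K]$.
\end{itemize}
Finally, keep $Z_c$ with probability $1/(1+2/q)$, and otherwise empty it.

We first bound the left side of \eqref{eq:layer} before this last step. On the interval of layer $c$ we have $C/c\le(1+1/q)/\beta$. Pairs of the second kind therefore contribute at most $(1+1/q)\sum_s\kappa(k,s)\le1+1/q$ to position $k$. Pairs of the third kind contribute at most
\[
\frac n{K-h'}\sum_{c=q}^{C-1}\frac1c\le\frac1{q^2}\cdot q=\frac1q .
\]
The last step thus ensures \eqref{eq:layer}.

Now apply \eqref{eq:linear}. Moving an item from beyond $K$ to a position at most $K$ cannot lower its discount. So the coefficient of $\Delta_s$, for $s>h''$, is at least
\[
\frac1{1+2/q}\int_{1/q}^1w(p_s(\beta))\,\mathbf 1[p_s(\beta)>h']\,d\beta .
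\]
The function $w(p_s(\beta))$ is nondecreasing in $\beta$, so without the indicator the integral is at least $(1-1/q)V_w(\kappa_s)$. The set where $p_s=k$ has length at most $\kappa(k,s)$, so the indicator removes at most $\sum_{k\le h'}\kappa(k,s)w(k)$. Finally, $(1-1/q)/(1+2/q)\ge1-3/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $q=\lceil6/\varepsilon\rceil$. Choose $\theta\ge\alpha(\W)-1/q$, $\kappa$ and $h_0$ satisfying \eqref{eq:alpha}. Each row of $\kappa$ is summable, so there are integers $h_0<h_1<\dots<h_q$ with
\begin{equation}\label{eq:gap}
\sum_{k\le h_i}\ \sum_{s>h_{i+1}}\kappa(k,s)\le\frac1q\qquad(0\le i<q).
\end{equation}
They depend only on $\W$ and $\varepsilon$. Let $h\ge h_q$.

Let $O$ be an optimal permutation for $\sum_tf_t$. If $n\le h$, the copy with prefix $O$ earns $\OPT$. Suppose $n>h$. Let $v_s$ be the sum of $w(s)\Delta_s$ over all users in all rounds, so that $\sum_sv_s=\OPT$. For some $i<q$, the indices in $(h_i,h_{i+1}]$ contribute at most $\OPT/q$.

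Apply Lemma~\ref{lem:convert} with $h'=h_i$ and $h''=h_{i+1}$, and sum over users. For fixed $k$ and $s$, the sum of $w(k)\Delta_s$ over users is at most $\sum_tf_t(\{(o_s,k)\})\le\OPT$. By \eqref{eq:gap}, the subtracted terms total at most $\OPT/q$. So the benchmark of the copy with prefix $(o_1,\dots,o_{h'})$ is at least
\[
\sum_{s\le h'}v_s+\Bigl(1-\frac3q\Bigr)\theta\sum_{s>h''}v_s-\frac\OPT q\ \ge\ \Bigl(\theta-\frac5q\Bigr)\OPT\ \ge\ (\alpha(\W)-\varepsilon)\OPT .
\]
By Theorem~\ref{thm:auction}, this copy has $(\alpha(\W)-\varepsilon)$-regret at most $2\sqrt{KT\ln(nC)}$. (For $T<K\ln(nC)$ this is trivial, as $\OPT\le T$.) Choosing among at most $(n+1)^h$ copies adds $O(\sqrt{hT\log n})$. The bandit bound follows from Lemma~\ref{lem:bandit} in Appendix A.

For the offline problem, let $v$ be the largest reward of a single item at position $1$. Then $v\le\max_Sf(S)\le nv$. If $v>0$, run the algorithm with accuracy $\varepsilon/2$ on the constant sequence $f/(nv)$ for polynomially many rounds, and return the best ranking displayed.
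\end{proof}

\section{A matching lower bound}\label{sec:lower}

A \emph{test of width $m$} is a finite list of triples $(\pi_i,w_i,j_i)$, each consisting of a nonnegative weight, a discount and a positive integer. Its \emph{value} is
\[
\val=\sup_{\text{schedules }\kappa}\ \sum_i\pi_i\,V_{w_i}(\kappa_{j_i}/m).
\]
The test is \emph{$\theta$-hard} if $\sum_i\pi_iw_i(j_im)>0$ and $\val\le\theta\sum_i\pi_iw_i(j_im)$. The lower bound follows from two lemmas. The first obtains hard tests by duality, and the second turns tests into instances.

\begin{lemma}\label{lem:dual}
If $\alpha(\W)<\theta\le1$, then there is a $\theta$-hard test of every width $m$ with discounts in $\W$.
\end{lemma}

\begin{proof}
The schedules form a convex set that is compact in the product topology. For $w\in\W$ and $j\ge1$ put
\[
\phi_{w,j}(\kappa)=V_w(\kappa_j/m)-\theta\,w(jm).
\]
This function is concave. It is continuous because the series in \eqref{eq:V} converges uniformly.

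Suppose that all $\phi_{w,j}$ are nonnegative at some $\kappa$. Define $\kappa'_s=\kappa_{\lfloor s/m\rfloor}/m$ for $s\ge m$, and $\kappa'_s=0$ otherwise. Then $\kappa'$ is a schedule, and $V_w(\kappa'_s)\ge\theta w(m\lfloor s/m\rfloor)\ge\theta w(s)$ for $s\ge m$. This contradicts $\theta>\alpha(\W)$.

So the closed sets $\{\phi_{w,j}\ge0\}$ have empty intersection. By compactness, finitely many of the functions, say $\phi_{w_i,j_i}$, satisfy $\max_\kappa\min_i\phi_{w_i,j_i}(\kappa)<0$. The minimax theorem gives a probability vector $\pi$ with $\max_\kappa\sum_i\pi_i\phi_{w_i,j_i}(\kappa)<0$. That is, $0\le\val<\theta\sum_i\pi_iw_i(j_im)$.
\end{proof}

\begin{lemma}\label{lem:instance}
Fix a test of width $m$ and an integer $1\le r<m$. Let $J=\max_ij_i$, and split the $n$ items into $J$ equal blocks. There are random monotone submodular functions $g_1,\dots,g_J$ with the following properties.
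\begin{enumerate}
\item[(i)] $g_j$ depends only on block $j$, vanishes on $\emptyset$, and equals $1-r/m$ on some $m$-set $O_j$ in that block.
\item[(ii)] Let $f=\sum_i\pi_if_{w_i,g_{j_i}}$. Every algorithm that makes at most $n^r$ evaluations of $f$ returns a ranking of expected reward at most $\frac m{m-1}\val+o(1)$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Within each block we use a function of the kind introduced by Nemhauser and Wolsey \cite{NW}. Let $\rho=1-1/m$ and
\[
\psi(y)=\rho^y\quad(0\le y\le r),\qquad \psi(y)=\rho^r\Bigl(1-\frac{y-r}m\Bigr)\quad(r\le y\le m).
\]
Choose $O_j$ uniformly among the $m$-subsets of block $j$. If $X$ contains $y$ items of $O_j$ and $d$ other items of block $j$, put
\[
g_j(X)=\min\bigl\{1-\rho^d\psi(y),\ 1-r/m\bigr\}.
\]
Before truncation, the two kinds of marginal value are $\rho^d\psi(y)/m$ and $\rho^{d+\min\{y,r\}}/m$. Both are nonnegative and nonincreasing in $d$ and $y$. So $g_j$ is monotone submodular, and (i) holds because $\psi(m)\le r/m$.

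Let $\bar g_j(X)=\min\{1-\rho^{d+y},1-r/m\}$, which does not depend on $O_j$. Choose $L$ with $\rho^L\le r/m$. Bernoulli's inequality gives $\psi(y)\le\rho^y$. Hence $g_j(X)=\bar g_j(X)$ unless $y>r$ and $d+y<L$.

Run the algorithm with $\bar g_j$ in place of $g_j$, and count its output as one more query. For a query $Z$, the intersections of the sets $Z^{[k]}$ with block $j$ form a chain. The largest member with fewer than $L$ items contains more than $r$ items of $O_j$ with probability at most $2^L(mJ/n)^{r+1}$. Take a union bound over blocks and queries. With probability $1-O(1/n)$, the run on $f$ is identical to this run and its output $S$ has the same reward. On the remaining event the reward is bounded by a constant.

Let $\kappa(k,j)=1$ if $S$ has an item of block $j$ at position $k$, and $0$ otherwise. This is a schedule. Since $\rho\ge e^{-1/(m-1)}$, concavity gives
\[
1-\rho^\ell\le\tfrac m{m-1}\bigl(1-e^{-\ell/m}\bigr)\qquad(\ell\ge0).
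\]
Comparing \eqref{eq:reward} with \eqref{eq:V}, we get $f_{w,\bar g_j}(S)\le\frac m{m-1}V_w(\kappa_j/m)$. Summing over the test proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $\theta$-hard tests of every width exist. In Lemma~\ref{lem:instance}, listing $O_1,\dots,O_J$ in order earns at least $(1-r/m)\sum_i\pi_iw_i(j_im)$. An algorithm with $n^r$ evaluations therefore has ratio at most
\[
\frac{m}{m-1}\cdot\frac\theta{1-r/m}+o(1).
\]
As $m$ is arbitrary, no algorithm with polynomially many evaluations guarantees more than $\theta$. Lemma~\ref{lem:dual} now gives the offline claim when $\alpha(\W)<1$, and the claim is trivial otherwise.

An online algorithm with the stated regret would give an offline algorithm with ratio $\alpha(\W)+\varepsilon/2$, by the reduction at the end of \S\ref{sec:upper}.
\end{proof}

\section{Evaluating the threshold}\label{sec:eval}

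\subsection{Achievable delays}

For the families in Table~\ref{tab}, the best schedules treat all scales alike. A \emph{delay} is a nondecreasing function $x:[0,\infty)\to(0,\infty]$. We associate with it the random variable $X=x(\lambda)$, where $\lambda$ is exponential with mean one, and the number
\[
\load(x)=\int_0^\infty\frac{d\lambda}{x(\lambda)} .
\]
For a permutation $O$, let $f^X(O)$ be the sum, over the users in $f$, of $\sum_s\Delta_s\,\E\,w(\lceil Xs\rceil)$. This is the reward when the utility that $O$ delivers at position $s$ arrives at position $\lceil Xs\rceil$ instead. Note that $X$ may be less than one.

\begin{theorem}\label{thm:delay}
Allow users to have arbitrary discounts.
\begin{enumerate}
\item[(a)] Run \Auction{} with $K=nq^2$ and $C=q^2$ for $T\ge K\ln(nC)$ rounds. For all delays with $\load(x)\le1$ and all permutations $O$, its expected reward is at least
\[
(1-3/q)\sum_tf_t^X(O)-2\sqrt{KT\ln(nC)}.
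\]
\item[(b)] If $\load(x)>1$, there is $\delta>0$ such that no algorithm with polynomially many evaluations guarantees expected reward $(1-\delta)\max_Of^X(O)$.
\end{enumerate}
\end{theorem}

Two familiar constants lie on the boundary $\load(x)=1$. The delay that equals $1$ on $[0,1]$ and $\infty$ elsewhere has $\Pr[X=1]=1-1/e$. The delay $2e^{\lambda/2}$ has $\E X=4$, the threshold of min-sum set cover \cite{FLT}. We use one lemma for each direction.

\begin{lemma}\label{lem:delay}
If $\load(x)\le1$ and $b\ge0$ is an integer, then some schedule satisfies $V_w(\kappa_s)\ge\E\,w(\lceil X(s-b)\rceil)$ for all discounts $w$ and all $s>b$.
\end{lemma}

\begin{proof}
Let $\tau$ be uniform on $(0,1)$. For $s>b$, let $u^\tau(k,s)$ be the length of the set $\{\lambda:\lceil x(\lambda)(s-b-\tau)\rceil=k\}$. Put $\kappa=\E_\tau u^\tau$, with zero columns for $s\le b$. For each $\lambda$,
\[
\sum_{s>b}\Pr_\tau\bigl[\lceil x(\lambda)(s-b-\tau)\rceil=k\bigr]=\frac1{x(\lambda)} .
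\]
So every row of $\kappa$ sums to $\load(x)\le1$. Since $x$ is nondecreasing, $k_{u^\tau(\cdot,s)}(\lambda)=\lceil x(\lambda)(s-b-\tau)\rceil$ for almost all $\lambda$. The claim follows from \eqref{eq:V}, concavity of $V_w$, and monotonicity of $w$.
\end{proof}

A \emph{profile} is a nonincreasing function $\omega:(0,\infty]\to[0,\infty)$ that tends to $\omega(\infty)=0$ and satisfies $\omega(\xi)\le A\xi^{-a}$ on $(0,1]$, for some $A$ and some $a\in[0,1)$. For $\nu>0$ put
\[
D(\omega,\nu)=\int_0^\infty\ \sup_{0<\xi\le\infty}\Bigl(e^{-\lambda}\omega(\xi)-\frac\nu\xi\Bigr)d\lambda .
\]
The integrand is nonnegative. If a delay $x$ of finite load attains the supremum for every $\lambda$, then
\begin{equation}\label{eq:D}
D(\omega,\nu)=\E\,\omega(X)-\nu\load(x).
\end{equation}
Write $H_J=\sum_{j\le J}1/j$.

\begin{lemma}\label{lem:explicit}
For every profile $\omega$ and all $\nu,\delta>0$ there is $J$ with the following property. For every width $m$, the test $(1/j,w_j,j)_{j\le J}$ with $w_j(k)=\omega(k/(jm))$ has value at most $(D(\omega,\nu)+\nu+\delta)H_J$.
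\end{lemma}

\begin{proof}
Choose an integer $R$ with $\omega(R)\le\delta/2$. Fix a schedule and let $u=\kappa_j/m$. Split the integral for $V_{w_j}(u)$ according to whether $k_u(\lambda)$ is below $m$, in $[m,RJm]$, or above $RJm$. The three parts are at most
\[
j\sum_{k<m}\frac{\kappa(k,j)}m\,A\Bigl(\frac km\Bigr)^{-a},\qquad
D(\omega,\nu)+\nu\sum_{k=m}^{RJm}\frac{\kappa(k,j)}m\cdot\frac{jm}k,\qquad \omega(R),
\]
where the first bound uses $j^a\le j$. Divide by $j$, sum over $j$, and use $\sum_j\kappa(k,j)\le1$. This gives
\[
\val\le\frac A{1-a}+\bigl(D(\omega,\nu)+\delta/2\bigr)H_J+\nu\bigl(1+\ln(RJ)\bigr).
\]
Since $H_J\ge\ln J$, any large enough $J$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
For (a), combine Lemma~\ref{lem:delay} with $b=0$, Lemma~\ref{lem:convert} with $h=h'=h''=0$, and Theorem~\ref{thm:auction}.

For (b), set $x$ to $\infty$ beyond some large finite point. This can only decrease $f^X$, and we may keep $1<\load(x)<\infty$. Let $\Lambda(y)$ be the length of $\{\lambda:x(\lambda)\le y\}$, which is now bounded. Define the bounded continuous profile
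\[
\omega(\xi)=\int_{\max\{\xi,x(0)\}}^\infty e^{\Lambda(y)}\,\frac{dy}{y^2}.
\]
Then
\[
e^{-\lambda}\omega(\xi)-\frac1\xi=\int_\xi^\infty\bigl(e^{\Lambda(y)-\lambda}\,\mathbf 1[y\ge x(0)]-1\bigr)\frac{dy}{y^2}.
\]
The integrand is nonpositive for $y<x(\lambda)$ and nonnegative for $y>x(\lambda)$. So $x(\lambda)$ is a maximizer, and \eqref{eq:D} gives $D(\omega,1)+1<\E\,\omega(X)$.

By Lemma~\ref{lem:explicit}, there are $J$ and $\theta<1$ for which the tests of all widths have value at most $\theta H_J\,\E\,\omega(X)$. Apply Lemma~\ref{lem:instance}. A permutation $O$ that begins with $O_1,\dots,O_J$ has
\[
f^X(O)\ge(1-r/m)\,H_J\,\E\,\omega(X+1/m).
\]
For each $r$ we may take $m$ arbitrarily large, so any $\delta<1-\theta$ works.
\end{proof}

\subsection{Closed forms}

\begin{theorem}\label{thm:table}
The values in Table~\ref{tab} are correct. For geometric discounts,
\[
\alpha=(1-z)\exp\Bigl(\frac z{\sqrt{1-z}}-z\Bigr)=0.6438\ldots,
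\]
where $z\in(0.449,0.45)$ solves $2(1-z)+z\ln z=\sqrt{1-z}$.
\end{theorem}

\begin{proof}
To bound $\alpha$ from below, we use Lemma~\ref{lem:delay} with $b=\lceil1/x(0)\rceil$. Then $\lceil X(s-b)\rceil\le Xs$. So $V_w(\kappa_s)\ge\E\,w(Xs)$ for all $s>b$, where $w$ is extended to real arguments by its formula.

To bound $\alpha$ from above, we find a profile with $\omega(1)=1$ whose discounts $w_j$ are multiples of members of $\W$, together with $\nu$ and a maximizing delay of load one. By \eqref{eq:D} and Lemma~\ref{lem:explicit}, there are then $(\E\,\omega(X)+\delta)$-hard tests of every width, for every $\delta>0$. The proof of Theorem~\ref{thm:main}(b) rules out any ratio above $\E\,\omega(X)$. Theorem~\ref{thm:main}(a) therefore gives $\alpha(\W)\le\E\,\omega(X)$.

\emph{All discounts.} Take $\omega(\xi)=\mathbf 1[\xi\le1]$ and $\nu=1/e$. The maximizing delay is $1$ on $[0,1]$ and $\infty$ elsewhere. It gives $1-1/e$, matching the identity schedule.

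\emph{One power law, $0<a<1$.} Let $p=1-a$, $\omega(\xi)=\xi^{-a}$ and $x(\lambda)=pe^{\lambda/p}$. Then $\load(x)=1$ and $\E X^{-a}=p^p$, which is the lower bound. The expression $e^{-\lambda}\xi^{-a}-\nu/\xi$ is concave in $1/\xi$. For $\nu=ap^p$ it is stationary at $\xi=x(\lambda)$, which gives the upper bound.

\emph{All power laws.} The single exponent $1-1/e$ gives the upper bound $e^{-1/e}$. Its delay $x(\lambda)=e^{e\lambda-1}$ satisfies $\E X^{-a}=e^a/(1+ea)$ for every $a\ge0$. This is smallest at $a=1-1/e$, where it equals $e^{-1/e}$.

\emph{One power law, $a\ge1$.} For $0<\eta<1$, let $x=\eta$ on $[0,\eta]$ and $x=\infty$ elsewhere. Then $\E X^{-a}\ge(1-e^{-\eta})/\eta$, which tends to $1$ as $\eta\to0$.

\emph{The logarithmic discount.} Let $x=L$ on $[0,L]$ and $x=\infty$ elsewhere. Since $w(Ls)/w(s)\to1$ as $s\to\infty$, we get $\alpha\ge1-e^{-L}$ for every $L$.

\emph{Geometric discounts.} The root $z$ exists by a change of sign. Let $\sigma=z/\sqrt{1-z}$, $\omega(\xi)=e^{\sigma(1-\xi)}$ and $\nu_0=z^2e^{-z}$. Define $\ell(\lambda)\in[z,1]$ by
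\[
\ell^2e^{-\ell}=\nu_0e^{\lambda},\qquad 0\le\lambda\le\lambda^*:=\ln\frac1{e\nu_0}.
\]
Put $x(\lambda)=\ell(\lambda)/\sigma$ on this interval and $x=\infty$ beyond it. We have $d\lambda=(2/\ell-1)\,d\ell$ and $e^{-\lambda-\ell}=\nu_0/\ell^2$. By the choice of $z$ and $\sigma$,
\[
\int_0^{\lambda^*}\frac{d\lambda}\ell=\frac2z-2+\ln z=\frac1\sigma,\qquad
\int_0^{\lambda^*}\frac{d\lambda}{\ell^2}=\frac{1-z}{z^2}=\frac1{\sigma^2}.
\]
Thus $\load(x)=1$ and $\E\,\omega(X)=e^\sigma\nu_0/\sigma^2=(1-z)e^{\sigma-z}$.

For the lower bound, let $\Phi(y)=\int_0^{\lambda^*}e^{-\lambda}e^{y(1-x(\lambda))}d\lambda$. A geometric discount with $\gamma>0$ has $\E\,w(Xs)\ge\Phi(s\ln(1/\gamma))\,w(s)$, and the case $\gamma=0$ is trivial. The function $\Phi$ is convex, and
\[
\Phi'(\sigma)=e^\sigma\nu_0\int_0^{\lambda^*}\Bigl(\frac1{\ell^2}-\frac1{\sigma\ell}\Bigr)d\lambda=0 .
\]
So $\Phi\ge\Phi(\sigma)=\E\,\omega(X)$ everywhere.

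For the upper bound, take $\nu=\nu_0e^\sigma/\sigma$. With $y=\sigma\xi$, we must maximize $\chi(y)=e^{-\lambda-y}-\nu_0/y$. If $\lambda>\lambda^*$, then $ye^{-y}\le1/e<\nu_0e^\lambda$, so $\chi<0$ and $y=\infty$ is optimal. If $\lambda\le\lambda^*$, then $\chi'$ has the sign of $\nu_0e^\lambda-y^2e^{-y}$. So $\chi$ rises until $y=\ell(\lambda)$, then falls, and then rises to its limit $0$. Since $\chi(\ell)=\nu_0(\ell^{-2}-\ell^{-1})\ge0$, the point $y=\ell(\lambda)$ is optimal.
\end{proof}

\subsection{Hardness for explicitly given users}

Call a user \emph{simple} if $g(X)=\mathbf 1[X\cap I\ne\emptyset]$ for a listed set $I$ of items, as in \cite{RKJ}.

\begin{theorem}\label{thm:np}
For each of the first four rows of Table~\ref{tab} and every $\varepsilon>0$, it is NP-hard to approximate the best ranking for a weighted list of simple users within $\alpha(\W)+\varepsilon$.
\end{theorem}

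In particular, $0.6438\ldots$ is the threshold for the Markovian model of \cite{GKS} when each type of user has a constant abandonment probability.

\begin{proof}
We use the following form of Feige's theorem \cite{Feige}; see \cite{FLT,EFS}. Fix $\eta>0$ and $M>1$. The input is an integer $m$ and a set system in which every set covers a $1/m$ fraction of the points. It is NP-hard to distinguish between two cases:
\begin{itemize}\itemsep0pt
\item some $m$ sets cover all points;
\item for each $\ell\le Mm$, any $\ell$ sets cover at most a fraction $1-e^{-\ell/m}+\eta$.
\end{itemize}
Given $\delta>0$, take $M$ large and $\eta\le\delta(1-e^{-\delta})$. In the second case, any $\ell$ sets then cover at most a fraction $(1+\delta)(1-e^{-\ell/m})$, for every $\ell$. For $\ell\le\delta m$ this follows from the bound $\ell/m$, and for $\ell>Mm$ from the bound $1$.

Take the test of width $m$ from the proof of Theorem~\ref{thm:table}. Its length $J$ does not depend on $m$. Make $J$ disjoint copies of the set system, with sets as items and points as simple users. The users of copy $j$ have discount $w_j$ and share the total weight $1/j$ equally.

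In the first case, listing the $J$ covers in order earns at least $H_J$. In the second case, the last paragraph of the proof of Lemma~\ref{lem:instance} bounds every ranking by $(1+\delta)\val\le(1+\delta)(\alpha(\W)+\delta)H_J$. Rounding the weights and discount parameters to polynomially many bits changes this gap by an arbitrarily small amount.
\end{proof}

\section{Related Work}\label{sec:related}

Radlinski, Kleinberg and Joachims \cite{RKJ} and Streeter and Golovin \cite{SG} use one learner per position and reward it with its marginal value. Golovin, Krause and Streeter \cite{GKS} add random colors to reach $1-1/e$ for assignments, in the spirit of continuous greedy \cite{CCPV}. Their algorithm is the starting point for \Auction. Later work improved the regret under full information \cite{HLS} and under bandit feedback \cite{Wan23,WZ}, and converted other greedy algorithms to the online setting \cite{Niazadeh}. Those results do not exceed $1-1/e$ for our problem.

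Offline, Asadpour et al.\ \cite{ANSS} obtain the optimal ratio $1-1/e$ for arbitrary attention spans, and Zhang, Tatti and Gionis \cite{ZTG} study a budgeted version. The closest results that exploit a particular discount are the approximation schemes of Bansal et al.\ \cite{BJKN} and Abboud et al.\ \cite{ACLM}. They treat the logarithmic discount with explicit covering requirements, and the second also handles requirements that are not submodular. Enumerating the first positions is familiar from that work.

Several of our tools come from elsewhere. Treating positions as players who are paid from a submodular total follows Vetta \cite{Vetta}. Lemma~\ref{lem:round} is a smoothness argument, and its weights $1/c$ are the randomized deviation that Syrgkanis and Tardos \cite{ST} use for first-price auctions. Here the set to which the players deviate varies with the bid. Schedules resemble the kernels with which Bansal, Batra, Farhadi and Tetali \cite{BBFT} round linear programs for min-sum covering. Feige, Lov\'asz and Tetali \cite{FLT} combine differently weighted copies of a hard coverage instance to prove hardness for min-sum set cover. We use that construction, with weights supplied by duality.

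\section{Conclusions}\label{sec:concl}

We determined how well submodular rankings can be computed or learned under any family of position discounts. The offline, full-information and bandit thresholds coincide, and a single algorithm approaches all of them. The threshold exceeds $1-1/e$ for geometric, power-law and logarithmic discounts.

The thresholds concern lists of unbounded length, since a bounded number of positions can be filled by enumeration. For the same reason, the exponent in Theorem~\ref{thm:main}(a) depends on $\W$ and $\varepsilon$, and it can be large. Theorem~\ref{thm:delay}(a) needs no enumeration. We have not determined the best ratio for short lists under a fixed polynomial time bound, or the threshold for layouts that users scan in different orders.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{ACLM} A. Abboud, V. Cohen-Addad, E. Lee, P. Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. arXiv:2203.01857, 2022.
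\bibitem{ANSS} A. Asadpour, R. Niazadeh, A. Saberi, A. Shameli. Sequential submodular maximization and applications to ranking an assortment of products. arXiv:2002.09458, 2020.
\bibitem{BBFT} N. Bansal, J. Batra, M. Farhadi, P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. SODA, 2021.
\bibitem{BJKN} N. Bansal, K. Jain, A. Kazeykina, J. Naor. Approximation algorithms for diversified search ranking. ICALP, 2010.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem{Chapelle} O. Chapelle, D. Metzler, Y. Zhang, P. Grinspan. Expected reciprocal rank for graded relevance. CIKM, 2009.
\bibitem{Clarke} C. Clarke et al. Novelty and diversity in information retrieval evaluation. SIGIR, 2008.
\bibitem{EFS} T. Ezra, M. Feldman, M. Schlesinger. On the (in)approximability of combinatorial contracts. ITCS, 2024.
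\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem{FLT} U. Feige, L. Lov\'asz, P. Tetali. Approximating min sum set cover. \emph{Algorithmica}, 2004.
\bibitem{GKS} D. Golovin, A. Krause, M. Streeter. Online submodular maximization under a matroid constraint with application to learning assignments. arXiv:1407.1082, 2014.
\bibitem{HLS} N. Harvey, C. Liaw, T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. NeurIPS, 2020.
\bibitem{JSS} T. Joachims, A. Swaminathan, T. Schnabel. Unbiased learning-to-rank with biased feedback. WSDM, 2017.
\bibitem{NW} G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 1978.
\bibitem{Niazadeh} R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, A. Badanidiyuru. Online learning via offline greedy algorithms: applications in market design and optimization. arXiv:2102.11050, 2021.
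\bibitem{RKJ} F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.
\bibitem{SG} M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NIPS, 2008.
\bibitem{ST} V. Syrgkanis, \'E. Tardos. Composable and efficient mechanisms. STOC, 2013.
\bibitem{Vetta} A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. FOCS, 2002.
\bibitem{Wan23} Z. Wan, J. Zhang, W. Chen, X. Sun, Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. ICML, 2023.
\bibitem{WZ} Z. Wan, Z. Zhang. Bandit submodular maximization under matroid constraints: learning compressed exchange policy. arXiv:2608.24627, 2026.
\bibitem{ZTG} G. Zhang, N. Tatti, A. Gionis. Ranking with submodular functions on a budget. arXiv:2204.04168, 2022.
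\end{thebibliography}

\section*{Appendix A: Proofs}

Exponential weights on at most $N$ actions uses the distribution $p^t(i)\propto\exp(\eta\sum_{t'<t}r^{t'}(i))$. Whenever $|\eta r^t(i)|\le1$ for all $t$ and $i$, every action $i^*$ satisfies
\begin{equation}\label{eq:hedge}
\sum_tr^t(i^*)-\sum_t\langle p^t,r^t\rangle\le\frac{\ln N}\eta+\eta\sum_t\sum_ip^t(i)\,r^t(i)^2 .
\end{equation}
This standard bound follows by applying $e^y\le1+y+y^2$ to the growth of the total weight.

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
Use $\eta=\sqrt{K\ln N/T}\le1$. The vector $r_k^t$ does not depend on the draw of position $k$ in round $t$. So $\langle p_k^t,r_k^t\rangle$ has the same expectation as the reward of the action drawn.

Rewards lie in $[0,1]$ and $\mu_k$ has mass at most one. Hence \eqref{eq:hedge} gives
\[
\E\sum_t\sum_k\bigl(\langle\mu_k,r_k^t\rangle-r_k^t(e_k^t,c_k^t)\bigr)\le\frac{K\ln N}\eta+\eta\,\E\sum_t\sum_kr_k^t(e_k^t,c_k^t).
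\]
By \eqref{eq:paid}, the last double sum is at most $T$. So the right side is at most $2\sqrt{KT\ln N}$. Sum Lemma~\ref{lem:round} over the rounds.
\end{proof}

\begin{lemma}\label{lem:bandit}
Let $M$ be the total number of (learner, action) pairs in \Prefix, including those of the learner that chooses among the copies. With bandit feedback, the algorithm can be implemented so that its expected reward is within $O((K^2M\ln M)^{1/3}T^{2/3})$ of the benchmark of any fixed copy and layering.
\end{lemma}

\begin{proof}
Let $\zeta=(K^2M\ln M/T)^{1/3}$. We may assume $\zeta\le1$. Indeed, every benchmark is at most $T$, as one sees by applying Theorem~\ref{thm:auction} to many repetitions of the sequence.

In each round all learners draw their actions. Every reward then has the form $\beta(f_t(S^+)-f_t(S^-))$, for known rankings $S^+$ and $S^-$ and a known $\beta\in[0,1]$. For the learner that chooses among copies, $\beta=1$ and $S^-=\emptyset$.

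With probability $1-\zeta$, display the intended ranking and feed back zero to all pairs. Otherwise choose a pair and a sign uniformly at random, and display the corresponding $S^\pm$. Feed back $\pm2M\beta/\zeta$ times the observation to that pair, and zero to all others.

Given the past and the draws, each estimate is unbiased and has second moment at most $4M/\zeta$. Take $\eta=\sqrt{\zeta\ln M/(4MT)}$. Since $\zeta T\ge M\ln M$, we have $2M\eta/\zeta\le1$, so \eqref{eq:hedge} applies to the estimates. Taking expectations, each learner has regret at most $4\sqrt{MT\ln M/\zeta}$ against any fixed action, measured in the true rewards.

Lemma~\ref{lem:round} involves at most $K$ learners of the fixed copy, and one more learner chooses among the copies. Exploration costs at most $\zeta T$ in expectation. The total loss is at most
\[
4(K+1)\sqrt{MT\ln M/\zeta}+\zeta T=O\bigl((K^2M\ln M)^{1/3}T^{2/3}\bigr).\qedhere
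\]
\end{proof}

Since $M\le(n+1)^h(KnC+1)$, this is the bandit bound in Theorem~\ref{thm:main}(a).

\end{document}
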